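# ON THE INTRACTABILITY OF ARROW ERASURE FOR MARGINAL FACTORIZATIONS OF BINARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A probability distribution factorizes marginally over a directed graph if it is the product of its own conditional distributions of the vertices given their parents. The graph admits arrow erasure if every such distribution of binary variables, zero probabilities allowed, also factorizes marginally over a strict edge-subgraph. Matúš and Strohmeier asked for all graphs with this property. Their recognition is shown to be coNEXP-hard, even among connected graphs whose cycles are disjoint and of length two. Hence the class lies neither in NP nor in coNP. On the way, computing the maximal divergence from a binary Bayesian network model is proved NEXP-hard. Over circuits, the state spaces that force erasure in marginal factorizations are found exactly.

## 1. INTRODUCTION

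When a directed graph has cycles, a product of Markov kernels along its arrows need not sum to one. One can renormalize the product, see [15] and [7], or study the cases in which no renormalization is needed. Matúš and Strohmeier [11] took the second way and introduced four kinds of factorizations. They discovered that a binary distribution that factorizes over a circuit always factorizes over a path in it, and called this *arrow erasure*. For the *marginal* factorization they proved erasure also over the complete graphs and over a three-vertex circuit with an added common parent. They closed by asking for all graphs that admit erasure, for binary variables and a fixed kind of factorization. Marginal factorizations over circuits were later met again in [6].

This note shows that, for the marginal factorization, the question has no efficiently verifiable answer. Deciding whether a graph admits erasure is coNEXP-hard, see Theorem 5.4. It follows, without any unproved hypothesis, that neither erasure nor its failure has certificates checkable in polynomial time. As in [11], zero probabilities are allowed and erasure means passing to a strict edge-subgraph. We do not require that subgraph to be acyclic.

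We know of no earlier lower bound for this problem. The closest result is Makowski's theorem [10], built on work of Li [9], that conditional independence implication for binary variables is coNEXP-hard. There the input is an arbitrary list of independences. Here it is a bare graph, and all constraints must be extracted from one factorization identity. This is done in Section 4, where erasure is tied to the maximal divergence from the model of an acyclic graph. Maximal divergences have been computed or bounded for various models, see [2] and [12]. Theorem 5.3 shows that for binary Bayesian networks their computation is NEXP-hard.

For circuits a complete answer is possible. Erasure in marginal factorizations survives one nonbinary variable but not two, see Theorem 3.1. This settles the question left in Example 4.5 of [11].

## 2. BASIC OBSERVATIONS

We follow the notation of [11]. A *graph* $G=(V,E)$ is finite, directed and loopless, and may contain opposite arrows. The set of parents of $v$ is $pa(v)$. Each vertex has a finite state space $X_v$, and $X$ is their product. For $A\subset V$, the projection of $x\in X$ is $x^A$ and the marginal of a distribution $P$ is $P^A$. Unions are often written by juxtaposition. We put
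$$P^{v|A}(x)=P^{vA}(x^{vA})/P^A(x^A),\qquad 0/0=0 .$$
Logarithms are binary. The entropies of the distribution under consideration are denoted by $h(A)$ and $h(v|A)$.

**Definition 2.1.** A distribution $P$ is *marginally factorizable* (MF) w.r.t. $G$ if
$$P(x)=\prod_{v\in V}P^{v|pa(v)}(x),\qquad x\in X .$$
The graph $G$ *admits erasure* if every distribution on $\{0,1\}^V$ that is MF w.r.t. $G$ is MF w.r.t. some $(V,E')$ with $E'\subsetneq E$. The set $E'$ may depend on the distribution.

A *subkernel* at $v$ is a nonnegative function $\psi_v(x^v|x^{pa(v)})$ whose sums over $x^v$ do not exceed one. Each of the four factorizations of [11] is a product of subkernels. We call an arrow $(u,v)$ *essential* for $P$ if two states of $pa(v)$, both of positive probability and differing only at $u$, give different conditional distributions of $v$.

**Lemma 2.2.** If $P$ is MF w.r.t. $G$ and all arrows are essential for $P$, then $P$ is not a product of subkernels over any strict edge-subgraph of $G$.

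Proof. Let $P=\prod_v\psi_v$ be such a product, and view its factors as subkernels over $G$. On the support of $P$ we have $\sum_v\log (P^{v|pa(v)}/\psi_v)=0$. Averaging w.r.t. $P$ gives
$$\sum_{v}\ \sum_{y:\,P^{pa(v)}(y)>0}P^{pa(v)}(y)\; I\big(P^{v|pa(v)}(\cdot|y)\,\big\|\,\psi_v(\cdot|y)\big)=0,$$
where $I$ is the information divergence. By the log-sum inequality, each divergence is nonnegative and vanishes only when its arguments coincide. So $\psi_v=P^{v|pa(v)}$ at all parental states of positive probability. Then $\psi_v$ depends on every parent of $v$ in $G$, a contradiction. □

Over a circuit of length two, MF amounts to independence, by Lemma 2.3 of [11]. One more case appears when a constant factor is permitted.

**Lemma 2.3.** Let a distribution $R$ of two binary variables $p,q$ satisfy $R^{p|q}R^{q|p}=zR$ for a constant $z$. Then either $z=1$ and $p,q$ are independent, or $z=2$.

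Proof. On its support, $R$ equals $zR^pR^q$. If $z=1$, the distribution $R^pR^q$ gives mass one to this support and so equals $R$.

Let $z\ne1$. View $R$ as a table with rows indexed by $p$. Summing a nonzero row gives $zR^q(N)=1$, where $N$ is the support of the row. Thus $N$ is a proper nonempty subset of the support of $R^q$. Hence $R^q$ is positive and each nonzero row has a single nonzero entry. Both columns contain such an entry, so $R^q(0)=R^q(1)=1/z$. □

The factor two can be cancelled in a remote part of the graph.

**Example 2.4.** Take the arrows $(p,q)$, $(q,p)$, $(u,w)$ and $(v,w)$. Let $p=q$ and $u=v$ be two independent uniform bits, and let $w=0$. The factors of $p,q$ multiply to $2P^{pq}$ and those of $u,v,w$ to $\frac12P^{uvw}$. So $P$ is MF although $p$ and $q$ are dependent. The exponent in $2^{-1}$ is the divergence, one bit, of $P^{uvw}$ from the model of the acyclic component.

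## 3. ERASURE OVER CIRCUITS

The circuit $C_n$ has the vertices $1,\dots,n$ and the arrows $(v^-,v)$, where $v^-=v-1$ modulo $n$. For $n=3$, the MF distributions go back to the perfect tables of Darroch [4]. This is the only section in which nonbinary variables are needed.

**Theorem 3.1.** Let $n\ge3$ and $|X_v|\ge2$ for all $v$. Every distribution on $X$ that is MF w.r.t. $C_n$ is MF w.r.t. a path obtained by erasing one arrow if and only if at most one state space has more than two elements.

Proof. Let $X_2,\dots,X_n$ be binary and let $P$ be MF. It suffices to find a vertex $v$ independent of $v^-$. Indeed, $P^{v|v^-}$ and $P^v$ then differ only where $P^{v^-}=0$, and there the factor of $v^-$ vanishes.

We may therefore assume that no variable is constant, and we discard the states of probability zero. Let $K_v$ be the stochastic matrix of $P^{v|v^-}$, with rows indexed by $X_{v^-}$, and let $M=K_2\cdots K_n$. Summing the factorization over $x_2,\dots,x_{n-1}$ gives
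$$P^n(x_n)K_1(x_n,x_1)=M(x_1,x_n)K_1(x_n,x_1).$$
For each $x_1$ there is an $x_n$ with $K_1(x_n,x_1)>0$. Then $M(x_1,x_n)=P^n(x_n)$ for this $x_n$, and by binarity also for the other one. So all rows of $M$ are equal. If one of the $2\times2$ matrices $K_3,\dots,K_n$ is singular, it has equal rows. Otherwise $K_2=M(K_3\cdots K_n)^{-1}$ has equal rows. In both cases the required independence holds.

For the converse, states of probability zero can be added freely, so let two spaces be ternary and the others binary. By Lemma 2.2 it suffices to find an MF distribution with all arrows essential.

If the ternary vertices are adjacent, say 1 and 2, we extend Example 4.5 of [11]. Let $x_1x_2x_3$ be uniform on $\{000,101,211,220\}$ and let $x_3=\dots=x_n$. The product of the conditionals is $1/4$ at these four points and zero elsewhere. All neighbours are dependent.

If the ternary vertices are not adjacent, put $f_v=(1,-1,0)$ and $g_v=(1,1,-2)$ at these two vertices, and $f_v=g_v=(1,-1)$ elsewhere. The matrices
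$$K_v(x,y)=\big(1+\tfrac14\, g_{v^-}(x)f_v(y)\big)/|X_v|$$
are positive and stochastic, and they map uniform distributions to uniform ones. At a ternary vertex $v$, the matrix $K_vK_{v+1}$ is constant because $f_v$ is orthogonal to $g_v$. For every $v$, some ternary vertex differs from both $v$ and $v^-$. Hence the cyclic product $K_{v+1}\cdots K_{v^-}$ of the $n-1$ matrices other than $K_v$ is the constant $1/|X_{v^-}|$. It follows that $P(x)=\prod_vK_v(x^{v^-},x^v)$ has the marginals $P^{v^-v}=K_v/|X_{v^-}|$. Thus $P$ is an MF distribution, and all arrows are essential. □

## 4. ERASURE AND MAXIMAL DIVERGENCE

From now on all variables are binary. For an acyclic graph $D$ with vertex set $W$ and a distribution $R$ on $\{0,1\}^W$, let
$$\delta_D(R)=\sum_{v\in W}h(v|pa(v))-h(W),\qquad \Delta(D)=\max_R\delta_D(R).$$
The divergence $I(R\|\prod_v\psi_v)$ is minimized over Markov kernels by the conditionals of $R$, and the minimum is $\delta_D(R)$. So $\Delta(D)$ is the maximal divergence from the Bayesian network model of $D$.

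A *chain* is a sequence of vertices $v_1,\dots,v_r$ with $pa(v_i)=\{v_1,\dots,v_{i-1}\}$. In this section $D$ has two disjoint chains $B$ and $B'$ of the same length $r\ge1$, and $k=|W|-r$. We call $R$ *extremal* if $R^B$ is uniform, all variables are almost surely functions of those in $B$, and each variable is uniform and independent of the vector of its parents.

**Lemma 4.1.** One has $\Delta(D)\le k$, with equality if and only if an extremal distribution exists.

Proof. By the chain rule,
$$\delta_D(R)=h(B)-h(W)+\sum_{v\notin B}h(v|pa(v))\le k .$$
Equality means that $h(W)=h(B)$ and $h(v|pa(v))=1$ for all $v\notin B$. In that case $h(B)=h(W)\ge h(B')=r$, so $R^B$ is uniform and $R$ is extremal. The converse is clear. □

The graph $G(D)$ defined next has so many circuits of length two that all of them can carry a dependence only if $D$ cancels $k$ factors of two at once.

Let $m$ be the least integer with $2^m>k+1$, and let $L=(2^m-1)k$. Then
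$$L-1>2^m(k-1). \tag{1}$$
Add to $D$ a set $S=\{s_1,\dots,s_m\}$ of new vertices, new pairs $p_i,q_i$ for $0\le i<L$, and the following arrows:

- $(s_i,s_j)$ for $i<j$, and all arrows from $S$ to the vertices outside $S$;
- $(p_i,q_i)$ and $(q_i,p_i)$ for every $i$;
- all arrows from $W$ to $p_0$ and to $q_0$.

The graph $G(D)$ is connected and has $O(|W|^2)$ vertices. Its only cycles are the $L$ disjoint pairs.

**Proposition 4.2.** If $\Delta(D)<k$, then every distribution that is MF w.r.t. $G(D)$ remains MF after erasing one of the arrows $(p_i,q_i)$. If $\Delta(D)=k$, then some distribution that is MF w.r.t. $G(D)$ has all arrows essential.

Proof. For any distribution $P$, the factors of the vertices in $S$ multiply to $P^S$. When $P^S(s)>0$, let $P_s$ be the conditional distribution of the other variables given $s$. Since $S$ lies in all the remaining parental sets, $P$ is MF if and only if every $P_s$ is MF w.r.t. the graph $G(D)-S$.

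Let $\Delta(D)<k$, let $P$ be MF, and fix $s$ with $P^S(s)>0$. Group the factors of $P_s$ as $\Phi_0\Phi_1\cdots\Phi_{L-1}$, where $\Phi_0$ collects the factors of $Wp_0q_0$ and $\Phi_i$ those of $p_iq_i$ for $i\ge1$. These functions depend on disjoint sets of variables. Hence $\Phi_i$ is $z_i$ times the corresponding marginal of $P_s$, where $z_i>0$ and $\prod_i z_i=1$. By Lemma 2.3, $z_i\in\{1,2\}$ for $i\ge1$. Averaging $\log\Phi_0$ w.r.t. $P_s$ gives
$$
\begin{aligned}
\log z_0&=-\delta_D(P_s^W)+\big[h(p_0q_0|W)-h(p_0|Wq_0)-h(q_0|Wp_0)\big]\\
&\ge-\Delta(D)>-k,
\end{aligned}
$$
because the bracket is a conditional mutual information. So at most $k-1$ indices $i\ge1$ have $z_i=2$.

There are at most $2^m$ states $s$. By (1), some $i\ge1$ has $z_i=1$ for all of them. Then $p_i$ and $q_i$ are conditionally independent given $S$. The functions $P^{q_i|Sp_i}$ and $P^{q_i|S}$ differ only where $P^{Sp_i}=0$, and there the factor of $p_i$ vanishes. Thus $(p_i,q_i)$ can be erased.

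Now let $\Delta(D)=k$ and let $R$ be extremal. By the *parity kernel* we mean the kernel under which a variable equals the sum modulo 2 of its conditions with probability $2/3$. It is positive and depends on each condition. Let $P^S$ be the product of parity kernels over the chain $S$. Partition $\{0,\dots,L-1\}$ into sets $J_s$ of size $k$, indexed by the nonzero $s\in\{0,1\}^S$. Define $P_s$ as follows.

- For $s=0$, the variables of $W$ follow the parity kernels over $D$. Given $W$, the variables $p_0$ and $q_0$ are independent, and each follows the parity kernel with conditions $W$. The remaining variables are uniform bits, independent of each other and of these.
- For $s\ne0$, the block $W$ and the $L$ pairs are mutually independent, and $W$ has the distribution $R$. The pair $p_iq_i$ is uniform on $\{00,11\}$ if $i\in J_s$, and uniform on $\{0,1\}^2$ otherwise.

The conditionals of $P_0$ are its defining kernels, so $P_0$ is MF. Let $s\ne0$. If $R(x^W)=0$, then both $P_s(x)$ and the factor of $p_0$ vanish. If $R(x^W)>0$, the factors of $W$ multiply to $2^{-|W|}=2^{-k}R(x^W)$. Each of the $k$ pairs indexed by $J_s$ contributes twice its marginal, and every other pair contributes its marginal. So $P_s$ is MF, and hence so is $P$.

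It remains to check that all arrows are essential. In the comparisons of two different values of $s$, the states of vertices in $W$ are taken from a point in the support of $R$. Such a point has positive probability under every $P_s$.

- The arrows within $S$ are essential by the choice of the parity kernels. So are the arrows starting in $W$, as one sees at $s=0$.
- For $(s_j,v)$ with $v\in W$, compare $s=0$ with the $j$-th unit vector. The conditional probabilities of $v$ change from $1/3$ and $2/3$ to $1/2$.
- For the arrows $(p_i,q_i)$ and $(q_i,p_i)$, take the $s$ with $i\in J_s$. There each variable of the pair copies the other.
- Changing any coordinate $s_j$ of that $s$ makes both conditionals of the pair nondegenerate. Hence $(s_j,p_i)$ and $(s_j,q_i)$ are essential. □

The distribution just constructed is also a product of genuine Markov kernels. Parental states of probability zero occur only when $s\ne0$ and $R(x^W)=0$. There let $p_0$ copy $q_0$, let $q_0$ negate $p_0$, and complete the other kernels arbitrarily. The product still vanishes at these points.

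## 5. THE LOWER BOUND

A *bit system* consists of a finite set of symbols, a subset $B$ of $r\ge1$ *base* symbols, and a list of constraints $\mathsf U(A)$ and $\mathsf F(y;A)$. Here $A$ is a set of at most $r$ symbols and $y\notin A$. A *solution* assigns to each symbol a uniform bit on the uniform probability space $\{0,1\}^B$, the base symbols being the coordinates, so that all constraints hold:

- $\mathsf U(A)$ says that the bits of $A$ are mutually independent;
- $\mathsf F(y;A)$ says that $\mathsf U(A)$ holds and that $y$ is a function of the bits of $A$.

**Lemma 5.1.** From a bit system one can construct in polynomial time an acyclic graph $D$, with two disjoint chains $B,B'$ of length $r$, that has an extremal distribution if and only if the system has a solution.

Proof. Take the symbols as vertices. Arrange $B$ into a chain and leave the other symbols without parents. A *probe of level $j$* on a set $A$ consists of new vertices $t_1,\dots,t_{r-j}$ with $pa(t_i)=A\cup\{t_1,\dots,t_{i-1}\}$. We add:

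- a probe of level 0 on $\emptyset$, which is the chain $B'$;
- for each constraint $\mathsf U(A)$ or $\mathsf F(y;A)$, a chain of new vertices $a'$, $a\in A$, and a probe of level 1 on each $\{a,a'\}$;
- for each constraint $\mathsf F(y;A)$, a probe of level $|A|$ on $A\cup\{y\}$.

Under an extremal distribution, all vertices are uniform bits on $\{0,1\}^B$. A probe of level $j$ on $A$ gives $h(A)+r-j\le h(W)=r$, that is, $h(A)\le j$. Therefore each $a'$ equals $a$ or its negation. The bits of a chain are independent, so $\mathsf U(A)$ holds. The last kind of probe gives $h(Ay)\le|A|=h(A)$, so $y$ is a function of $A$.

Conversely, take a solution and put $a'=a$. A set carrying a probe of level $j$ then takes $2^j$ values, each at $2^{r-j}$ points of $\{0,1\}^B$. Number the points of each such fibre by the binary strings of length $r-j$, and let $t_1,\dots,t_{r-j}$ be the digits. The joint distribution of all vertices is extremal. □

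Sums and products of bits are now taken modulo 2. We write $[u+v]$ for a new symbol $w$ subject to $\mathsf F(w;u,v)$, $\mathsf U(u,w)$ and $\mathsf U(v,w)$. For independent uniform bits $u,v$, these constraints say exactly that $w=u+v$ up to an additive constant. This device is standard, cf. [9] and [10]. We also need to force a product. That constraints on bits can exclude all linear solutions is known from network coding [5]; the next lemma gives the explicit form required here.

**Lemma 5.2.** Let $\alpha_1,\alpha_2,\alpha_3,\mu$ be distinct base symbols. There is a fixed list of constraints on them, on $y_1,y_2,y_3$ and on auxiliary symbols with two properties. It has a solution with $y_3=\alpha_3+\alpha_1\alpha_2$. In every solution, $y_3+\alpha_3+\alpha_1\alpha_2$ is an affine function of $\alpha_1,\alpha_2$.

Proof. For $\{i,j,l\}=\{1,2,3\}$ impose
$$\mathsf F(y_i;\alpha_1,\alpha_2,\alpha_3),\qquad \mathsf U(y_i,\alpha_j,\alpha_l), \tag{2}$$
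$$\mathsf F\big([[\mu+y_i]+y_j];\ \mu,\ \alpha_l,\ [\alpha_i+\alpha_j]\big), \tag{3}$$
and impose also
$$\mathsf F\big([[[\mu+y_1]+y_2]+y_3];\ \mu,\ [\alpha_1+\alpha_2],\ [\alpha_2+\alpha_3]\big). \tag{4}$$

The bits $y_i=\alpha_i+\alpha_j\alpha_l$ satisfy (2). The two arguments of every bracket are independent and uniform, since $\mu$ is independent of the $\alpha$'s. Constraint (3) holds because $y_i+y_j=(\alpha_i+\alpha_j)(1+\alpha_l)$. Constraint (4) holds because $y_1+y_2+y_3$ vanishes exactly when $\alpha_1=\alpha_2=\alpha_3$.

In any solution, (2) gives
$$y_i=\alpha_i+c_i\alpha_j\alpha_l+M_{ij}\alpha_j+M_{il}\alpha_l+e_i$$
with coefficients in $\{0,1\}$. Negating both $\alpha_i$ and $\alpha_j$ changes $y_i+y_j$ by $(c_i+c_j)\alpha_l+M_{ij}+M_{ji}$. By (3) this change is zero. Thus $c_1=c_2=c_3$ and $M_{ij}=M_{ji}$. If the $c_i$ were zero, negating all three $\alpha$'s would change $y_1+y_2+y_3$ by $3+\sum_{i\ne j}M_{ij}=1$, contrary to (4). So $c_3=1$. □

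Two known facts will be used.

(a) A *dependency formula* consists of a 3-CNF formula $\varphi$ in variables $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_l$ and of sets $I_1,\dots,I_l\subset\{1,\dots,n\}$. It is *true* if each $\eta_j$ can be chosen as a Boolean function of $(\xi_i)_{i\in I_j}$ so that $\varphi$ holds for all $\xi$. Deciding truth is NEXP-complete [13]. The restriction to 3-CNF loses nothing, since each gate of a general formula can be named by a new $\eta_j$ depending on all of $\xi$.

(b) The reduction of satisfiability to 3-colouring [8] builds from $\varphi$, in polynomial time, an undirected graph $\Gamma$ without isolated vertices. It contains a triangle $\mathsf t,\mathsf f,\mathsf n$ and, for each variable of $\varphi$, a vertex adjacent to $\mathsf n$. Colour the triangle properly, and give each variable the colour of $\mathsf t$ or $\mathsf f$ according to a truth assignment. This extends to a proper 3-colouring of $\Gamma$ if and only if the assignment satisfies $\varphi$.

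As in [14], colours will be represented by pairwise independent functions of two bits. Hardness refers to polynomial-time many-one reductions.

**Theorem 5.3.** It is NEXP-hard to decide whether $\Delta(D)=|W|-r$ for an acyclic graph $D$ on a set $W$ of binary variables, given with two disjoint chains of length $r$.

Proof. By Lemmas 4.1 and 5.1, it suffices to turn a dependency formula into a bit system that is solvable exactly when the formula is true.

Let $B=\{\omega_1,\dots,\omega_n,\rho,\sigma,\mu\}$. Each vertex $g$ of $\Gamma$ gets a symbol $y_g$ and an index set $I(g)$. This set is $\emptyset$ on the triangle, $\{i\}$ for $\xi_i$, $I_j$ for $\eta_j$, and $\{1,\dots,n\}$ otherwise. Impose
$$\mathsf F\big(y_g;\ (\omega_i)_{i\in I(g)},\rho,\sigma\big)\quad\text{for every vertex } g,$$
$$\mathsf U(\omega_1,\dots,\omega_n,y_g,y_{g'})\quad\text{for every edge } gg'.$$
For each $i$, add a copy of the constraints of Lemma 5.2 with $(\alpha_1,\alpha_2,\alpha_3)=(\omega_i,\rho,\sigma)$ and $y_3=y_{\xi_i}$. The other nonbase symbols of each copy are new.

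Take a solution and fix $\omega=(\omega_1,\dots,\omega_n)$. Each $y_g$ is independent of $\omega$, so it becomes a function of $\rho,\sigma$ taking each value twice. Up to an additive constant, such a function is $\rho$, $\sigma$ or $\rho+\sigma$. Call this linear form the colour of $g$ at $\omega$. It depends only on the $\omega_i$ with $i\in I(g)$. Two such functions are independent exactly when their colours differ. Hence every $\omega$ gives a proper colouring of $\Gamma$, and the colours of the triangle do not depend on $\omega$.

By (b), every $\omega$ thus gives an assignment satisfying $\varphi$. By Lemma 5.2, the colour of $\xi_i$ is $\sigma+(\omega_i+d_i)\rho$ for a constant $d_i$, so it changes with $\omega_i$. The truth value of $\xi_i$ is therefore $\omega_i$ or its negation. Consequently all values of $\xi$ occur, and the value of $\eta_j$ is a function of $(\xi_i)_{i\in I_j}$. The formula is true.

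Conversely, let the formula be true. Colour $\mathsf n,\mathsf f,\mathsf t$ by $\rho,\sigma,\rho+\sigma$, respectively. For each $\omega$, set $\xi=\omega$, evaluate the functions $\eta_j$, and extend to a proper colouring by (b). Let $y_g$ be the colour of $g$ at $\omega$, evaluated at $\rho,\sigma$. The two displayed families of constraints hold. Since $y_{\xi_i}=\sigma+\omega_i\rho$, Lemma 5.2 supplies the remaining symbols. □

**Theorem 5.4.** From a dependency formula one can construct in polynomial time a connected graph $G$, whose cycles are vertex-disjoint and of length two, with the following properties.

1. If the formula is false, then every binary distribution that is MF w.r.t. $G$ remains MF after erasing a suitable arrow.
2. If the formula is true, then some binary distribution is MF w.r.t. $G$ and is not a product of subkernels over any strict edge-subgraph.

In particular, deciding whether a graph admits erasure is coNEXP-hard.

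Proof. Take $G=G(D)$ with $D$ from the proof of Theorem 5.3. Then $\Delta(D)=k$ for a true formula and $\Delta(D)<k$ for a false one. Apply Proposition 4.2 and Lemma 2.2. □

The bound is therefore unchanged if exactly one arrow has to be erased, or if the factorization over the subgraph may be of any of the four kinds in [11].

**Corollary 5.5.** The class of graphs that admit erasure belongs neither to NP nor to coNP. For some $\varepsilon>0$, no deterministic algorithm recognizes it in time $O(2^{|V|^\varepsilon})$.

Proof. If the class were in NP or coNP, it would be in EXP, whence $\mathrm{coNEXP}=\mathrm{EXP}=\mathrm{NEXP}$. Both the class and its complement would then be NEXP-hard. As one of them is in NP, we would get $\mathrm{NP}=\mathrm{NEXP}$, contrary to the nondeterministic time hierarchy theorem [1].

By the deterministic hierarchy theorem [1], some language in $\mathrm{EXP}\subset\mathrm{coNEXP}$ is not decidable in time $O(2^n)$. Its words of length $n\ge2$ reduce to graphs with at most $n^c$ vertices, for a constant $c$. Take $\varepsilon=1/(2c)$. □

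## 6. CONCLUSION

For marginal factorizations of binary distributions, the erasure results of [11] cannot be extended to an efficiently verifiable classification. For instance, the graphs that admit erasure are not described by any polynomial-time recognizable family of forbidden subgraphs, induced subgraphs or minors, finite or infinite. Such a description would put the class in coNP.

Failure of erasure is expressed by an existential sentence over the reals of exponential length. Since the existential theory of the reals is in PSPACE [3], the problem is in EXPSPACE. Its exact place between the two bounds is left open. The proof uses zero probabilities, and in the first case of Theorem 5.4 it breaks only one of the cycles. It therefore does not decide the variants in which the distributions must be positive or the subgraph must be acyclic.
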